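\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[round]{natbib}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp tail bounds for statistical estimation of unbalanced transport potentials between arbitrary measures.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of unbalanced optimal transport (UOT) potentials from $n$ samples. Over a class of strongly convex potentials with metric entropy $\varepsilon^{-\alpha}$, $\alpha\neq2$, Vacher and Vialard obtained the $L^2$ rate $n^{-1/\kappa}$, where $\kappa=\max(2+\alpha,2\alpha)$. We prove the stronger statement that, for all $t$ simultaneously, the error exceeds $t$ only on a set of mass $O(1/(nt^\kappa))$. The same rate therefore holds in $L^p$ for every $p<\kappa$. The measures and the cost are arbitrary, and no convexity is required of the potentials. For the quadratic cost, the plain plug-in estimator satisfies this bound with $\alpha=d/2$. With Kullback--Leibler penalties it is minimax at every small level $t$, up to a constant if $d\le3$ and up to logarithms otherwise. For the same penalties, we also find the minimax exponent $\min(1/2,2/d,s/(s+d))$ of a truncated squared loss when the measures only have a moment of order $s$.
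\end{abstract}

\section{Introduction}
Optimal transport (OT) matches two probability distributions $\mu$ and $\nu$ at minimal cost. Unbalanced optimal transport \citep{lms,cpsv} lets the matching create or destroy mass, at a price given by a divergence. Its dual solution, the \emph{potential}, then has two uses. As in OT, its gradient says where the mass goes. In addition, its value at a point says how much mass is created or destroyed there. This value is what flags an outlier, or what accounts for proliferation in a population of cells \citep{schiebinger}. When the potential is computed from samples, one would thus like to know on which fraction of the population it is wrong by more than a given amount.

In balanced OT, minimax rates for smooth maps are due to \citet{hr} and \citet{mbnw}. Bounds on the potentials themselves are known when the source measure is regular enough \citep{dm,lm,gms}; some such condition is needed, since balanced potentials may fail to be unique up to constants. The statistical study of UOT potentials started with \citet{vv22,vv23}. For the quadratic cost and compactly supported measures with densities, \citet[Propositions 3 and 4]{vv22} minimize the empirical semi-dual over a class of uniformly strongly convex functions that contains the true potential. If the class has metric entropy $\varepsilon^{-\alpha}$ and the conjugate of the entropy function is locally strongly convex, they bound a squared error of $H^1$ type by $n^{-2/\kappa}$, where
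\begin{equation}\label{eqKappa}
\kappa\coloneqq\max(2+\alpha,2\alpha)\,,
\end{equation}
with an extra logarithm if $\alpha=2$. More recently, \citet{pii} estimated the transport and growth maps in $L^2$ for Kullback--Leibler (KL) penalties, with minimax rates for smooth densities. They assume two-sided bounds on the densities and on the Hessian of the potential, over a compact convex domain. The entropically regularized problem is treated by \citet{app}.

In this note, we strengthen the conclusion of \citet{vv22} and remove their regularity assumptions. Our main result, Proposition \ref{propMain}, bounds the mass of the set where the error exceeds $t$ by $1/(nt^{\kappa})$. At a fixed level $t$ this mass is of order $1/n$ in every dimension, whereas an $L^2$ bound only gives $n^{-2/\kappa}$. For the quadratic cost, the result applies to the plug-in estimator and to all compactly supported measures (Corollary \ref{corPlugin}), and we match it with lower bounds for KL penalties (Proposition \ref{propLower}). In particular, over arbitrary measures, no estimator avoids the change of regime at $\alpha=2$. Finally, \citet{vv22} expected that compact supports could be relaxed to sub-Gaussian tails. For KL penalties, Proposition \ref{propUnbounded} gives the optimal exponent under a moment of any order.

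The starting point is that the stability of the dual problem survives when its integrand is reweighted by a function of the error. The order structure behind this fact also underlies the contraction and comparison principles of \citet{jkt} and \citet{ls}, and testing against monotone functions of a difference is classical for completely accretive operators \citep{bc}. We turn these reweighted inequalities into pairwise comparisons of candidates, in the tradition of \citet{birge} and \citet{bbs}, and we localize the empirical process on the level sets of the error.

\paragraph{Assumptions and notations} Unless stated otherwise, $\mu$ and $\nu$ are probability measures on Polish spaces $X$ and $Y$, and $c:X\times Y\to\R_+$ is continuous. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, $n\geq3$, with empirical measures $\hat\mu,\hat\nu$. A pair $w=(f,g)$ of functions on $X$ and $Y$ is viewed as one function on the disjoint union $Z=X\sqcup Y$, which carries $\rho=\mu+\nu$ and $\hat\rho=\hat\mu+\hat\nu$. We write $\langle\cdot,\cdot\rangle$ for integration, $q(x)=\frac12\|x\|^2$, and $B_R$ for the closed centered ball of radius $R$ in $\R^d$. The letter $K$ and the symbols $\lesssim,\asymp$ stand for constants that may change from line to line. They depend only on fixed parameters such as $\varphi,M,A,\alpha,d,p$, never on $n$, on the level $t$ or on the measures.

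\section{Unbalanced Optimal Transport}
This section recalls the primal and dual problems and proves the stability estimate. Let $\varphi:\R_+\to[0,+\infty]$ be convex and lower semicontinuous with $\varphi(1)=0$. Its Legendre transform $\varphi^*$ is nondecreasing. Throughout, we make the assumption on $\varphi$ under which \citet{vv22} obtain fast rates.

\begin{assumption}\label{asPhi}
The function $\varphi^*$ is finite and differentiable on $\R$, and strongly convex on bounded intervals.
\end{assumption}

The KL case is $\varphi(r)=r\log r-r+1$, for which $\varphi^*(r)=e^r-1$. The primal problem is to minimize
\[
P(\gamma)=\Big\langle\varphi\Big(\frac{\ud\gamma_0}{\ud\mu}\Big),\mu\Big\rangle+\Big\langle\varphi\Big(\frac{\ud\gamma_1}{\ud\nu}\Big),\nu\Big\rangle+\langle c,\gamma\rangle
\]
over finite positive measures $\gamma$ on $X\times Y$ with marginals $\gamma_0\ll\mu$, $\gamma_1\ll\nu$.

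\begin{definition}[UOT potential]
A bounded Borel pair $w=(f,g)$ is \emph{admissible} if $f(x)+g(y)+c(x,y)\geq0$ on $X\times Y$. It is \emph{conjugate} if $f=\sup_y\{-c(\cdot,y)-g(y)\}$ and $g=\sup_x\{-c(x,\cdot)-f(x)\}$. A \emph{potential} for $(\mu,\nu)$ is a minimizer $w_0=(f_0,g_0)$, among admissible pairs, of
\[
J(w)=\langle\varphi^*(w),\rho\rangle\,.
\]
\end{definition}

For $c(x,y)=q(x-y)$ and $w=(z-q,z^*-q)$ with $z$ convex, $J(w)$ is the semi-dual objective of \citet{vv22}. The following facts are standard \citep[see][]{lms}; we include the argument to obtain an explicit bound.

\begin{proposition}\label{propExist}
Let $X,Y\subset\R^d$ be closed and let $c$ be Lipschitz with $0\le c\le D$. A conjugate potential exists, and every conjugate potential satisfies $|w_0|\le 2D$. Moreover $P$ has a minimizer with marginals $(\varphi^*)'(f_0)\mu$ and $(\varphi^*)'(g_0)\nu$ which is concentrated on $\{f_0(x)+g_0(y)+c(x,y)=0\}$.
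\end{proposition}
\begin{proof}
Replacing $g$ and then $f$ by the suprema above turns an admissible pair into a conjugate one without increasing $J$. Conjugate pairs are uniformly Lipschitz, each component has oscillation at most $D$, and $|f(x)+g(y)|\le D$. If $2a=\inf f-\sup g>0$, passing to $(f-a,g+a)$ strictly decreases $J$, because $(\varphi^*)'$ is strictly increasing. The case $\inf g>\sup f$ is symmetric. When neither occurs, $|f(x)-g(y)|\le2D$ and thus $|w|\le2D$. Existence follows from the Arzel\`a--Ascoli theorem and dominated convergence.

By first-order optimality, $w_0$ minimizes $\langle w,(\varphi^*)'(w_0)\rho\rangle$ over admissible $w$. Hence the two announced marginals have the same mass, and Kantorovich duality yields a coupling $\gamma$ on which the constraint is saturated. The Fenchel--Young inequality gives $P\ge-J(w_0)$, with equality at $\gamma$.
\end{proof}

The next estimate is valid for all finite measures $\mu,\nu$.

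\begin{proposition}[Weighted stability estimate]\label{propStab}
Let $w_0$ be a potential, $w$ an admissible pair and $u=w-w_0$. For every odd, nondecreasing and Lipschitz $\theta:\R\to\R$,
\begin{equation}\label{eqFirstOrder}
\langle\theta(u)\,(\varphi^*)'(w_0),\rho\rangle\geq0\,.
\end{equation}
If $\theta(r)=r\omega(r)$ with $\omega\ge0$, if $|w|,|w_0|\le M$, and if $\varphi^*$ is $m$-strongly convex on $[-M,M]$, then
\begin{equation}\label{eqStab}
\big\langle\omega(u)\big(\varphi^*(w)-\varphi^*(w_0)\big),\rho\big\rangle\geq\frac m2\langle\omega(u)u^2,\rho\rangle\,.
\end{equation}
\end{proposition}
\begin{proof}
Fix $(x,y)\in X\times Y$ and let $a=f_0(x)+g_0(y)+c(x,y)\ge0$. Admissibility of $w$ reads $u(x)\geq-u(y)-a$, so that
\[
\theta(u(x))+\theta(u(y))\geq\theta(-u(y)-a)-\theta(-u(y))\geq-\mathrm{Lip}(\theta)\,a\,.
\]
Therefore $w_0+\varepsilon\theta(u)$ is admissible for $0\le\varepsilon\le1/\mathrm{Lip}(\theta)$. The right derivative of $J$ along this segment at $\varepsilon=0$ is nonnegative, which is \eqref{eqFirstOrder}. To get \eqref{eqStab}, multiply $\varphi^*(w)-\varphi^*(w_0)\ge(\varphi^*)'(w_0)u+\frac m2u^2$ by $\omega(u)$ and integrate.
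\end{proof}

The choice $\omega=1$ gives the $L^2$ part of the stability estimate of \citet{vv22}, and shows that the potential is unique $\rho$-almost everywhere. A weight that is small near $0$ isolates the region where the error is large. Since this region has little mass, the sampling noise on it is small too.

\section{Estimation of UOT potentials}

\subsection{Generic case}

\begin{assumption}\label{asC}
The set $C$ consists of admissible pairs bounded by $M$ and contains a potential $w_0$ for $(\mu,\nu)$. For some $A,\alpha>0$ and every $\varepsilon\in(0,1]$, it contains an $\varepsilon$-net for the sup norm with at most $\exp(A\varepsilon^{-\alpha})$ elements.
\end{assumption}

With $\kappa$ as in \eqref{eqKappa} and $t\in(0,1]$, set
\[
H(t)=t^{2-\kappa}\ \text{ if }\alpha\ne2\,,\qquad H(t)=t^{-2}\log^2(e/t)\ \text{ if }\alpha=2\,.
\]
Let $\tau$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ such that $n\tau^2\le H(\tau)$. Then $\tau^2\asymp H(\tau)/n$, that is, $\tau^2\asymp n^{-2/\kappa}$ if $\alpha\neq2$ and $\tau^2\asymp\log(n)/\sqrt n$ if $\alpha=2$. To each level $t$ in $\T=\{\tau,2\tau,4\tau,\dots,1\}$ we attach a weight and a comparison function,
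\[
\omega_t(r)=\Big(\frac{\min(\max(|r|,\tau),t)}{t}\Big)^{\kappa},\quad
\Delta_t(w,w')=\big\langle\omega_t(w-w')\big(\varphi^*(w)-\varphi^*(w')\big),\rho\big\rangle\,.
\]
We define $\hat\Delta_t$ in the same way from $\hat\rho$. Both are antisymmetric, and Proposition \ref{propStab} applies to $\omega_t$. Since $\omega_\tau=1$, we have $\Delta_\tau(w,w')=J(w)-J(w')$.

\begin{definition}[Multi-level estimator]\label{defEst}
For $w\in C$, let
\[
S(w)=\max_{t\in\T}\,\sup_{w'\in C}\frac{\hat\Delta_t(w,w')}{H(t)}\ \geq 0\,.
\]
A \emph{multi-level estimator} is any measurable $\hat w\in C$ with $S(\hat w)\le\inf_CS+1/n$.
\end{definition}

Such an estimator can be chosen in a countable dense subset of $C$. We do not claim that it is easy to compute in general. However, by Proposition \ref{propStab}, a potential for $(\hat\mu,\hat\nu)$ that belongs to $C$ has $S=0$, and so it is a multi-level estimator.

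We first control the fluctuations that come from errors of size about $s$.

\begin{lemma}\label{lemOne}
Let $s\in\T$ and let $b:\R\to\R$ satisfy $|b|\lesssim1$ and $\mathrm{Lip}(b)\lesssim1/s$. Suppose that $b$ vanishes on $\{|r|\geq2s\}$ if $s<1$, and on $\{|r|\le s/2\}$ if $s>\tau$. For $w\in C$, set $h_w=b(w-w_0)(\varphi^*(w)-\varphi^*(w_0))$, and let $p(w)=\rho(|w-w_0|>s/4)$ if $s>\tau$ and $p(w)=2$ if $s=\tau$. For $0<\eta\le1/16$ and $y\ge1$, with probability at least $1-e^{-y}$,
\[
|\langle h_w,\hat\rho-\rho\rangle|\le K\eta s^2p(w)+K_\eta\frac{H(s)+y}{n}\qquad\text{for all }w\in C\,,
\]
where only $K_\eta$ depends on $\eta$.
\end{lemma}
\begin{proof}
Wherever $b(w-w_0)\ne0$ we have $|w-w_0|\lesssim s$. Consequently $|h_w|\lesssim s$ and $|h_w-h_{w'}|\lesssim|w-w'|$ pointwise. Put $Z_w(a)=\{|w-w_0|>as\}$ if $s>\tau$ and $Z_w(a)=Z$ if $s=\tau$. Then $h_w$ vanishes outside $Z_w(1/2)$, and $p(w)=\rho(Z_w(1/4))$.

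\paragraph{Chaining} Let $k\geq4$ be the smallest integer with $2^{-k}\le\eta s$. For $4\le j\le k$, let $\varepsilon_j=2^{-j}s$ and let $w_j$ be a point closest to $w$ in the $\varepsilon_j$-net of $C$. Write
\[
h_w=\sum_{j=4}^kv_j+(h_w-h_{w_k})\,,\qquad v_4=h_{w_4}\,,\quad v_j=h_{w_j}-h_{w_{j-1}}\quad(j>4)\,.
\]
We have $|v_j|\lesssim\varepsilon_j$. Since $|w_j-w|\le s/16$ for all $j$, each $v_j$ vanishes outside $Z_w(1/4)$. For the same reason,
\[
|h_w-h_{w_k}|\lesssim\varepsilon_k\one_B\,,\qquad B\coloneqq Z_{w_k}(3/8)\subset Z_w(1/4)\,.
\]
As $w$ varies, $v_j$ ranges over at most $\exp(2A\varepsilon_j^{-\alpha})$ deterministic functions, and $B$ over at most $\exp(A\varepsilon_k^{-\alpha})$ sets. For a fixed function $v$, Bernstein's inequality applied to each sample gives, with probability at least $1-4e^{-\ell}$,
\[
|\langle v,\hat\rho-\rho\rangle|\lesssim\|v\|_\infty\Big(\sqrt{\rho(v\neq0)\,\ell/n}+\ell/n\Big)\,.
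\]
We use it for all possible $v_j$ with $\ell_j=2A\varepsilon_j^{-\alpha}+j+y$, and for all possible $\one_B$ with $\ell_k$. The failure probabilities add up to less than $e^{-y}$. On the remaining event, for all $w\in C$,
\begin{equation}\label{eqChain}
|\langle h_w,\hat\rho-\rho\rangle|\lesssim\varepsilon_kp(w)+\sqrt{\frac{p(w)}n}\sum_{j=4}^k\varepsilon_j\sqrt{\ell_j}+\frac1n\sum_{j=4}^k\varepsilon_j\ell_j\,.
\end{equation}

\paragraph{Bound on the sums} Let $I=\sum_{j=4}^k2^{-j}\sqrt{\ell_j}$. The three terms of \eqref{eqChain} are bounded respectively by
\[
\eta s^2p(w)\,,\qquad sI\sqrt{\frac{p(w)}n}\le\eta s^2p(w)+\frac{I^2}{4\eta n}\,,\qquad\frac{s2^kI^2}{n}\le\frac{2I^2}{\eta n}\,.
\]
Finally, $I\lesssim\sqrt y+s^{-\alpha/2}\sum_{j=4}^k2^{j(\alpha/2-1)}$. Up to a factor $K_\eta$, the last sum is at most $1$, $\log(e/s)$ or $s^{1-\alpha/2}$ according to whether $\alpha<2$, $\alpha=2$ or $\alpha>2$. In each case $I^2\le K_\eta(H(s)+y)$.
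\end{proof}

Summing over $s$ gives a relative deviation bound for all the comparisons.

\begin{lemma}\label{lemAll}
For $\zeta\geq1$, with probability at least $1-e^{-\zeta}$, for all $w\in C$ and $t\in\T$,
\[
|\hat\Delta_t(w,w_0)-\Delta_t(w,w_0)|\le\tfrac12\Delta_t(w,w_0)+K\zeta H(t)/n\,.
\]
\end{lemma}
\begin{proof}
For $s\in\T$, let $\chi_s$ be the even continuous function that equals $1$ at $s$ and $0$ at the other points of $\T$, is affine between consecutive points of $\T$, and is constant on $[0,\tau]$ and on $[1,\infty)$. These functions sum to $1$. Each $b_{s,t}=\chi_s\omega_t/\omega_t(s)$ satisfies the hypotheses of Lemma \ref{lemOne}. For a given $s$ there are at most three different functions $b_{s,t}$, corresponding to $t<s$, $t=s$ and $t>s$. We apply Lemma \ref{lemOne} to them with $y=\zeta+2+\log(1/s)\lesssim\zeta H(s)$. The total failure probability is at most $3e^{-\zeta-2}\sum_{s\in\T}s\le e^{-\zeta}$.

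Let $u=w-w_0$. Using $\omega_t=\sum_s\omega_t(s)b_{s,t}$, and $\tau^2\le H(\tau)/n$ for the term $s=\tau$, we get
\[
|\hat\Delta_t(w,w_0)-\Delta_t(w,w_0)|\le K\eta\sum_{s\in\T}\omega_t(s)s^2\rho(|u|>s/4)+\frac{K_\eta\zeta}n\sum_{s\in\T}\omega_t(s)H(s)\,.
\]
Here $\omega_t(s)=\min(1,s/t)^\kappa$. Since $\kappa>2$, the terms of the second sum decay geometrically on both sides of $s=t$, and this sum is $\lesssim H(t)$. For the first sum, $\omega_t(4r)\le4^\kappa\omega_t(r)$ yields the pointwise bound $\sum_{s<4|u|}\omega_t(s)s^2\lesssim\omega_t(u)u^2$. By \eqref{eqStab}, the first term is thus at most $K\eta\Delta_t(w,w_0)$. It remains to fix $\eta$ small enough.
\end{proof}

We can now state the main result.

\begin{proposition}[Tail bound]\label{propMain}
Under Assumptions \ref{asPhi} and \ref{asC}, let $\hat w$ be a multi-level estimator and $\zeta\ge1$. With probability at least $1-e^{-\zeta}$, we have $J(\hat w)-J(w_0)\lesssim\zeta\tau^2$ and
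\begin{equation}\label{eqMain}
\int_{\{|\hat w-w_0|\geq t\}}|\hat w-w_0|^2\ud\rho\lesssim\frac{\zeta H(t)}n\qquad\text{for all }t\in(0,1]\,.
\end{equation}
The constants depend only on $(\varphi,M,A,\alpha)$. In particular, for $t\in(0,1]$,
\begin{equation}\label{eqTail}
\E\big[\mu(|\hat f-f_0|\geq t)+\nu(|\hat g-g_0|\geq t)\big]\lesssim\min\Big(1,\frac1{nt^\kappa}\Big)\,,
\end{equation}
with an additional factor $\log^2(e/t)$ if $\alpha=2$.
\end{proposition}
\begin{proof}
On the event of Lemma \ref{lemAll}, for all $w\in C$ and $t\in\T$,
\begin{equation}\label{eqLowerEmp}
\hat\Delta_t(w,w_0)\geq\tfrac12\Delta_t(w,w_0)-K\zeta H(t)/n\,.
\end{equation}
As $\Delta_t(w,w_0)\ge0$ and $\hat\Delta_t$ is antisymmetric, this gives $S(w_0)\le K\zeta/n$. Hence $S(\hat w)\lesssim\zeta/n$, and $\hat\Delta_t(\hat w,w_0)\lesssim\zeta H(t)/n$. Inserting this bound in \eqref{eqLowerEmp} and using \eqref{eqStab}, we find for $u=\hat w-w_0$ and all $t\in\T$
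\[
\frac m2\langle\omega_t(u)u^2,\rho\rangle\le\Delta_t(\hat w,w_0)\lesssim\zeta H(t)/n\,.
\]
The level $t=\tau$ gives the bound on $J$. It also gives \eqref{eqMain} for $t\le\tau$, because $H$ is nonincreasing. For $t>\tau$, choose $t'\in\T$ with $t'\le t<2t'$, and note that $\omega_{t'}(u)=1$ on $\{|u|\geq t\}$ and $H(t')\lesssim H(t)$. Finally, \eqref{eqTail} follows by dividing \eqref{eqMain} by $t^2$ and integrating the tail in $\zeta$.
\end{proof}

\begin{corollary}\label{corLp}
In the setting of Proposition \ref{propMain}, if $\alpha\ne2$ and $1\le p<\infty$,
\[
\E\|\hat w-w_0\|_{L^p(\rho)}^p\lesssim
\begin{cases}
n^{-p/\kappa}&\text{if }p<\kappa\,,\\
\log(n)/n&\text{if }p=\kappa\,,\\
1/n&\text{if }p>\kappa\,.
\end{cases}
\]
If $\alpha=2$, the same holds with an extra power of $\log n$ when $p\le4$.
\end{corollary}
\begin{proof}
For $p\geq2$, split $Z$ according to the dyadic size of $|\hat w-w_0|\le2M$. By \eqref{eqMain}, the risk is $\lesssim\tau^p+n^{-1}\sum_{t\in\T}t^{p-2}H(t)$, which has the stated order. The case $p<2$ follows from $p=2$ by Jensen's inequality.
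\end{proof}

Proposition \ref{propMain} also retains the gradient bound of \citet{vv22}. Under their assumptions, their Lemmas 1 and 2 transfer boundedness and sup-norm entropy from a class of functions $z$ to the pairs $(z-q,z^*-q)$. Their Proposition 2 then bounds the squared $H^1$-type error by a multiple of $J(\hat w)-J(w_0)$, and $\tau^2$ is their rate. Note that we measure entropy in sup norm. This is the norm of their Proposition 3 and it covers the classes of both their corollaries, but their Proposition 4 is stated with $L^2$ covering numbers.

\subsection{Quadratic case without regularity}

From now on $c(x,y)=q(x-y)$. In this case no search space has to be chosen.

\begin{definition}[Plug-in potential]\label{defPlug}
Let $(\hat f_i),(\hat g_j)$ be a potential for $(\hat\mu,\hat\nu)$ on the finite sets of sample points. The plug-in potential is
\[
\hat g(y)=\max_{i}\{-c(X_i,y)-\hat f_i\}\,,\qquad\hat f(x)=\sup_{y\in Y}\{-c(x,y)-\hat g(y)\}\,.
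\]
\end{definition}

We use the theorem of \citet{bronshtein}: the convex functions on $[0,1]^k$ that are $L$-Lipschitz and bounded by $L$ have sup-norm metric entropy at most $K_k(L/\varepsilon)^{k/2}$. It was applied to the transport cost by \citet{chizat20}, and \citet{hsm} observed that the simpler of the two supports then determines the entropy.

\begin{corollary}\label{corPlugin}
Let $Y=B_R$ and $X=\Phi([0,1]^k)$, where $\Phi:[0,1]^k\to B_R$ is of class $C^2$. For all probability measures $\mu$ on $X$ and $\nu$ on $Y$, the plug-in potential satisfies Proposition \ref{propMain} and Corollary \ref{corLp} with $\alpha=k/2$, that is, with $\kappa=\max(2+k/2,k)$. The constants depend only on $\varphi,R,k,\|\Phi\|_{C^2}$ and $p$.
\end{corollary}
\begin{proof}
Let $C$ be the set of conjugate pairs on $X\times Y$ bounded by $4R^2$. It contains a potential for $(\mu,\nu)$ by Proposition \ref{propExist}. For $(f,g)\in C$, the function $f\circ\Phi$ is a supremum of functions with uniformly bounded first and second derivatives. Thus $f\circ\Phi+Kq$ is convex, uniformly bounded and uniformly Lipschitz. Moreover $\|g-g'\|_\infty\le\|f-f'\|_\infty$ for conjugate pairs. So Assumption \ref{asC} holds with $\alpha=k/2$.

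The plug-in pair is admissible, and satisfies $\hat g(Y_j)\le\hat g_j$ and $\hat f(X_i)\le\hat f_i$. It is therefore a potential for $(\hat\mu,\hat\nu)$. It is conjugate because
\[
\hat g(y)\geq\sup_{x\in X}\{-c(x,y)-\hat f(x)\}\geq\max_i\{-c(X_i,y)-\hat f_i\}=\hat g(y)\,.
\]
By Proposition \ref{propExist} it lies in $C$, so it is a multi-level estimator.
\end{proof}

The estimator uses neither $k$ nor $\Phi$. Taking $k=d$ and $\Phi$ affine covers every pair of compactly supported measures, for a suitable $R$.

\subsection{Lower bounds}

In the rest of the note $\varphi$ is the KL entropy. Consider the minimax risk at level $t$,
\[
\mathcal R_n(t)=\inf_{\hat f}\sup_{\mu,\nu}\E\big[\mu(|\hat f-f_0|\geq t)\big]\,,
\]
where $\hat f$ ranges over all estimators and $\mu,\nu$ over probability measures on $B_1$.

Our examples have the form $(e^{-\psi}\pi,e^{\psi}\pi)$, for a finitely supported measure $\pi$ and a function $\psi$. Admissibility then only needs to be checked on the support of $\pi$, as a pair can be extended by a large constant. Up to an additive constant, $J$ equals
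\[
G(w)=\langle e^{f-\psi}+e^{g+\psi}-2,\pi\rangle\,.
\]
An admissible pair has $f(x)+g(x)\geq0$. From $2\cosh r-2\ge r^2$ and $e^r\geq1+r$ we deduce
\begin{equation}\label{eqG}
G(w)\geq\langle(f-\psi)^2,\pi\rangle\qquad\text{and}\qquad G(w)\geq\langle f+g,\pi\rangle\,.
\end{equation}
In particular, $(\psi,-\psi)$ is the potential as soon as it is admissible, that is, when
\begin{equation}\label{eqDiag}
|\psi(x)-\psi(y)|\le q(x-y)\qquad\text{for all }x,y\in\mathrm{supp}(\pi)\,.
\end{equation}
The first lemma is an instance of Assouad's method.

\begin{lemma}\label{lemAssouad}
Let $t\in(0,1]$, and let $x_0,x_{\pm1},\dots,x_{\pm N}$ be at mutual distances at least $2\sqrt t$. Let $b>0$ satisfy $4Nb\le1$ and $10nbt^2\le1$. For every estimator there are probability measures $\mu,\nu$ on these points, with masses in $[b/e,eb]$ at each $x_j$, $j\neq0$, such that $|f_0|\le t$ on these points and $\E[\mu(|\hat f-f_0|\ge t)]\geq Nb/(7e)$.
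\end{lemma}
\begin{proof}
Let $\pi$ give mass $b$ to each $x_j$, $j\ne0$, and mass $1-2Nb\cosh t>0$ to $x_0$. For $\sigma\in\{-1,1\}^N$, set $\psi(x_0)=0$ and $\psi(x_{\pm j})=\pm\sigma_jt$. Then $\mu=e^{-\psi}\pi$ and $\nu=e^\psi\pi$ are probability measures, and $f_0=\psi$ by \eqref{eqDiag}. If two sign vectors differ only at $j$, the KL divergence between the laws of the data is $8nbt\sinh t\le1$. By Pinsker's inequality, the two probabilities of $\{|\hat f-f_0|(x_j)\geq t\}$ add up to at least $1-2^{-1/2}\geq2/7$. Average over $\sigma$ and sum over $j$.
\end{proof}

High dimensions require a different construction. On a fully occupied fine grid, mass moves cheaply between neighbors and the potential is flattened. On a sparse subset of the grid, moving is too expensive and the potential follows $\psi$. Hiding the sparsity of a support is the idea behind the lower bounds of \citet{nwr} and \citet{mnw} for the transport cost. We implement it with the moment matching technique of \citet{wy16,wy19}, in the following form.

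\begin{lemma}\label{lemMoments}
For $\eta\in(0,1)$ and an integer $L\geq1$, there exist $\Lambda\le K_\eta L^2$ and laws $P_0$ on $[1,\Lambda]$ and $P_1$ on $[0,\Lambda]$ with the same moments up to order $L+1$, with common mean $\bar u\in[1,1+\eta]$, and such that $P_1((0,\Lambda])\le\eta$.
\end{lemma}
\begin{proof}
Let $B=2/\eta<\Lambda$. Let $T$ be the Chebyshev polynomial of degree $L$ of the interval $[B,\Lambda]$, which takes the values $\pm1$ alternately at points $v_0<\dots<v_L$ of this interval. By Lagrange interpolation, there are coefficients $\beta_j$ of alternating signs with $F(1)=\sum_j\beta_jF(v_j)$ for all polynomials $F$ of degree at most $L$. Hence $\sum_j\beta_j=1$ and
\[
\sum_j|\beta_j|=|T(1)|\le\cosh\big(2L\sqrt{B/(\Lambda-B)}\big)\le1+2\eta
\]
for a suitable $\Lambda\le K_\eta L^2$. The measures $\lambda_0=\delta_1+\sum_j\beta_j^-\delta_{v_j}$ and $\lambda_1=\sum_j\beta_j^+\delta_{v_j}$ have equal moments of orders $0,\dots,L$, and mass at most $1+\eta$. Let $W=\int v^{-1}\ud\lambda_0(v)\geq1$ and set $P_i(\mathrm dv)=\lambda_i(\mathrm dv)/(Wv)$ on $(0,\Lambda]$. Then $P_0$ has mass $1$, and $P_1((0,\Lambda])\le(1+\eta)/B\le\eta$. We complete $P_1$ with an atom at $0$.
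\end{proof}

\begin{proposition}\label{propLower}
There is $t_0=t_0(d)>0$ such that for all $n$ and all $t\in(0,t_0]$,
\[
\mathcal R_n(t)\gtrsim\min\Big(1,\ \frac1{nt^{2+d/2}}+\frac1{nt^d\log(1/t)}\Big)\,.
\]
\end{proposition}
\begin{proof}
It suffices to treat the two terms separately. The first comes from Lemma \ref{lemAssouad} with $N\asymp t^{-d/2}$ and $b=\min(1/(4N),1/(10nt^2))$. For the second, let $\eta$ be a small constant depending only on $d$, to be fixed at the end. Below, $o(1)$ refers to $t\to0$ for fixed $\eta$, uniformly in $n$.

\paragraph{Two priors} Set $a=1/(100d)$, $h=100t$, $r=\lfloor a/h\rfloor$ and $N=r^d$. For small $t$ we have $a/2\le rh\le a$. Let $\Gamma=h\{1,\dots,r\}^d$ and $x_0=(-1,0,\dots,0)$. Define $\psi(x_0)=0$ and, for $x\in\Gamma$ with first coordinate $x^{(1)}$, $\psi(x)=x^{(1)}/r\in(0,h]$. Take $P_0,P_1,\Lambda$ from Lemma \ref{lemMoments} with $L=\lceil2\log_2N\rceil$, and put
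\[
b=\min\Big(\frac\eta N,\frac{L}{24e\,n\Lambda}\Big)\,,\qquad n'=\frac L{12e\,b\Lambda}\,.
\]
Then $n'\ge2n$ and $1/n'=o(1)$. Under prior $i\in\{0,1\}$, draw $(U_x)_{x\in\Gamma}$ independently from $P_i$ and let
\[
\pi=\delta_{x_0}+b\sum_{x\in\Gamma}U_x\delta_x\,,\qquad\mu'=e^{-\psi}\pi\,,\qquad\nu'=e^\psi\pi\,.
\]
Let $\mu,\nu$ be obtained by dividing $\mu',\nu'$ by their masses $|\mu'|,|\nu'|\geq1$. A shift $(f,g)\mapsto(f+\delta,g-\delta)$ with $\delta=\frac12\log(|\mu'|/|\nu'|)$ makes the two dual objectives proportional, up to an additive constant. So the potential $w'=(f',g')$ of $(\mu',\nu')$ satisfies $f_0=f'+\delta$, and $|\delta|\le\pi(\Gamma)\sinh h\le2h\pi(\Gamma)$.

Given $U$, draw i.i.d.\ sequences from $\mu$ and $\nu$. We observe them up to independent Poisson times of means $n'|\mu'|$ and $n'|\nu'|$. The estimator $\hat f$ uses the first $n$ terms of each sequence. We also add a marked site $\xi\in\Gamma$, by defining the probability
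\begin{equation}\label{eqQ}
Q_i(\mathcal A)=\frac1{N\bar u}\sum_{x\in\Gamma}\E_i\big[U_x\one\{\mathcal A\text{ holds with }\xi=x\}\big]\,.
\end{equation}
Under $Q_i$ the site $\xi$ is uniform. Given $\xi$, the weights are independent with law $P_i$, except that $U_\xi$ has the size-biased law $vP_i(\mathrm dv)/\bar u$.

Let $\mathcal G$ be the event that $\pi(\Gamma)\le1/200$ and that both Poisson times are at least $n$. For small $t$, the mean of $\pi(\Gamma)$ under $Q_i$ is at most $b(2N+\Lambda)\le3\eta$. The Markov and Chebyshev inequalities give $Q_i(\mathcal G^c)\le600\eta+o(1)$. On $\mathcal G$ we have $|f_0-f'|\le t$ and $\mu\geq\pi/2$.

\paragraph{The priors are indistinguishable} The total count of both observed sequences at $x\in\Gamma$ is Poisson with mean $V_x=2n'b\cosh(\psi(x))U_x\le L/(4e)$. Given these totals, the law of the observations does not depend on $U$. Given $\xi$, the totals are independent, and each $V_x$ has the same first $L$ moments under $Q_0$ and $Q_1$. Expanding $e^{-V}V^k/k!$ in powers of $V$, the total variation distance between the two laws of one total is at most
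\[
\sum_{j>L}\frac{(L/(2e))^j}{j!}\le\sum_{j>L}2^{-j}=2^{-L}\,.
\]
The two joint laws of $\xi$ and the observations are thus at distance at most $N2^{-L}=o(1)$.

\paragraph{The potential under the sparse prior} Call $y\in\Gamma$ crowded if $U_x>0$ for some $x\in\Gamma\setminus\{y\}$ with $\|x-y\|<2/r$. There are at most $(9/a)^d$ candidates $x$, so by independence $\E_1[\pi(\text{crowded})]\le bN\bar u(9/a)^d\eta$. For $x,y\in\Gamma$,
\[
\psi(x)-\psi(y)+q(x-y)\geq-\|x-y\|/r+\|x-y\|^2/2\,.
\]
The right-hand side is at least $-1/(2r^2)$, and is nonnegative if $x=y$ or $\|x-y\|\geq2/r$. The constraints involving $x_0$ hold since $h\le1/2$. Therefore the pair $(\psi,-\psi+\one_{\text{crowded}}/(2r^2))$ is admissible on $\mathrm{supp}(\pi)$. Comparing $w'$ with it in \eqref{eqG}, we get
\[
\langle(f'-\psi)^2,\pi\rangle\le G(w')\le\pi(\text{crowded})/r^2\,.
\]
Since $rt\geq a/200$, \eqref{eqQ} and Markov's inequality yield
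\begin{equation}\label{eqSparse}
Q_1\big(|f'-\psi|(\xi)\geq t\big)\le K_d\,\eta\,.
\end{equation}

\paragraph{The potential under the full prior} Now all $U_x\geq1$. Put $D=f'+g'\geq0$. By \eqref{eqG},
\[
b\sum_{x\in\Gamma}D(x)\le G(w')\le G(0)\le2h^2\pi(\Gamma)\,,
\]
so $\E_0[\sum_{x\in\Gamma}D(x)]\le4h^2N$. For neighbors $x,y$ in $\Gamma$, admissibility gives $f'(y)-f'(x)\le D(y)+h^2/2$. On a row of $r$ sites parallel to the first axis, the oscillation $O$ of $f'$ is therefore at most $rh^2/2$ plus the sum of $D$ over the row. Averaged over the rows, $\E_0[O]\le5rh^2\le5ah$.

Along a row, the values of $\psi$ are spaced by $h/r$. The fraction of its sites where $|f'-\psi|\le5t$ is thus at most $(O+10t)/h+1/r$. Since $U_x\geq1$ and $\bar u\in[1,1+\eta]$, the weights in \eqref{eqQ} increase a probability by at most $\eta$. Hence
\begin{equation}\label{eqFull}
Q_0\big(|f'-\psi|(\xi)\le5t\big)\le5a+\tfrac1{10}+\tfrac1r+\eta\le0.15+\eta+o(1)\,.
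\end{equation}

\paragraph{Final lower bound} Let $\mathcal E$ be the event that both Poisson times are at least $n$ and $|\hat f-\psi|(\xi)<3t$. It depends only on $\xi$ and the observations, so $Q_0(\mathcal E)+Q_1(\mathcal E^c)\geq1-o(1)$. Let $\mathcal F=\mathcal G\cap\{|\hat f-f_0|(\xi)\geq t\}$. On $\mathcal G\setminus\mathcal F$ we have $|\hat f-f'|(\xi)<2t$. There, $\mathcal E$ implies the event in \eqref{eqFull} and $\mathcal E^c$ implies the event in \eqref{eqSparse}. It follows that
\[
Q_0(\mathcal F)+Q_1(\mathcal F)\geq0.85-K_d\,\eta-o(1)\geq1/2\,,
\]
once $\eta$ and then $t_0$ are small enough. By \eqref{eqQ}, and since $\mu\geq\pi/2$ on $\mathcal G$, one of the two priors satisfies
\[
\E_i\big[\mu(|\hat f-f_0|\geq t)\big]\geq\frac{bN}8\gtrsim\min\Big(1,\frac N{nL}\Big)\,.
\]
This is the claim, as $N\asymp t^{-d}$ and $L\asymp\log(1/t)$.
\end{proof}

For $\alpha<2$, the bound \eqref{eqTail} remains sharp under all the assumptions of \citet{vv22}. Indeed, let $k\ge0$ be an integer, and space the points of Lemma \ref{lemAssouad} by $Kt^{1/(k+2)}$ with $K$ large. Extend $\psi$ as a sum of disjoint smooth bumps that are constant near these points, and spread each atom of $\pi$ over a small ball on which $\psi$ is constant. Then $\psi$ is bounded in $C^{k+2}$, $z=q+\psi$ is $\frac12$-strongly convex, and $z^*-q=-\psi$ on these balls. So $G(z-q,z^*-q)=0$ and this pair is the potential. The same proof gives the lower bound $\min(1,1/(nt^{2+\alpha}))$ with $\alpha=d/(k+2)$, the entropy exponent of their smooth classes.

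\subsection{Unbounded case}

Let now $X=Y=\R^d$, and let $\mathcal P_s$, $s>0$, be the set of probability measures with $\int\|x\|^s\le1$. The primal problem has a minimizer $\gamma$, because the KL entropy is superlinear and $P(0)<\infty$ \citep[Theorem 3.3]{lms}. Its marginals are unique by strict convexity. We define $w_0=(f_0,g_0)$, which may be unbounded, by
\[
\gamma_0=e^{f_0}\mu\,,\qquad\gamma_1=e^{g_0}\nu\,.
\]
By Proposition \ref{propExist}, this is the previous potential when the supports are compact. We measure the error on the transported mass,
\[
\mathcal L(\hat w)=\big\langle\min(1,|\hat w-w_0|^2),e^{w_0}\rho\big\rangle\,.
\]
The weight $e^{w_0}$ can be very large. The proof rests on the fact that, after truncating the cost, this weight has norm at most $1$ in $L^2(\mu)$ and in $L^2(\nu)$, whatever the measures. We combine this with a decomposition into dyadic shells, as in \citet{fg}.

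\begin{proposition}\label{propUnbounded}
Let $\beta=\min(\frac12,\frac2d,\frac s{s+d})$, and let $\hat w$ be the plug-in potential for the truncated cost $\bar c=\min(c,2\log n)$. Then
\[
\sup_{\mu,\nu\in\mathcal P_s}\E[\mathcal L(\hat w)]\lesssim(\log n)^{2+d/4}\,n^{-\beta}\,.
\]
Conversely, for large $n$ and any estimator, this supremum is $\gtrsim(\log n)^{-K}n^{-\beta}$. The constants depend only on $d$ and $s$.
\end{proposition}
\begin{proof}
Let $\bar P$ be the primal objective for $\bar c$. Let $\bar w=(\bar f,\bar g)$ and $\bar\gamma$ be the conjugate potential and the plan given by Proposition \ref{propExist} for $(\mu,\nu,\bar c)$. The measure $e^{-\bar f(x)}\bar\gamma$ has first marginal $\mu$, the measure $e^{-\bar g(y)}\bar\gamma$ has second marginal $\nu$, and $\bar f(x)+\bar g(y)+\bar c(x,y)=0$ for $\bar\gamma$-almost all $(x,y)$.

\paragraph{Truncation of the cost} By the Cauchy--Schwarz inequality, $\langle e^{\bar c/2},\bar\gamma\rangle=\langle e^{-\bar f/2}e^{-\bar g/2},\bar\gamma\rangle\le1$. Restricting $\bar\gamma$ to $\{c<2\log n\}$ therefore removes a mass at most $1/n$; call the result $\gamma'$. Since $-\log r\le r^{-1/2}$, we have $\varphi(a')-\varphi(a)\le2\sqrt{a-a'}$ for $0\le a'\le a$. With Jensen's inequality,
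\[
\bar P(\gamma)\le P(\gamma)\le P(\gamma')\le\bar P(\bar\gamma)+4/\sqrt n\,.
\]
Next, $\varphi''(r)=1/r$ implies $\frac12\varphi(a)+\frac12\varphi(a')-\varphi(\frac{a+a'}2)\geq\frac18(\sqrt a-\sqrt{a'})^2$. As $\bar P(\frac{\gamma+\bar\gamma}2)\geq\bar P(\bar\gamma)$, we obtain $\langle(e^{w_0/2}-e^{\bar w/2})^2,\rho\rangle\le16/\sqrt n$.

Put $u=\hat w-\bar w$ and $\theta(r)=\tanh(r/2)$. The function $\min(1,r^2)$ is bounded by a multiple of $\theta(r)^2$, and also by a multiple of $(e^{r/2}-1)^2$. Moreover $e^{w_0}\le2e^{\bar w}+2(e^{w_0/2}-e^{\bar w/2})^2$. Splitting $\hat w-w_0=u+(\bar w-w_0)$ thus gives
\begin{equation}\label{eqTrunc}
\mathcal L(\hat w)\lesssim\langle\theta(u)^2e^{\bar w},\rho\rangle+n^{-1/2}\,.
\end{equation}

\paragraph{Stability} As in Corollary \ref{corPlugin}, $\hat w$ is a conjugate potential for $(\hat\mu,\hat\nu,\bar c)$. Applying \eqref{eqFirstOrder} to both problems, $\langle\theta(u)e^{\bar w},\rho\rangle\geq0$ and $\langle\theta(u)e^ue^{\bar w},\hat\rho\rangle\le0$. The function $h=\theta+\theta^2$ is bounded and Lipschitz, and $\theta(r)e^r-h(r)=\theta(r)^2e^r\geq0$. Hence $\langle h(u)e^{\bar w},\hat\rho\rangle\le0$, and
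\begin{equation}\label{eqBasic}
\langle\theta(u)^2e^{\bar w},\rho\rangle\le\langle h(u)e^{\bar w},\rho-\hat\rho\rangle\,.
\end{equation}
We bound the part of the right-hand side carried by $X$. The other part is symmetric.

\paragraph{Bound on the weight} Let $\lambda=(1+e^{2\bar f})\mu$. For every Borel set $B$,
\[
\int_Be^{2\bar f}\ud\mu=\int_{B\times\R^d}e^{\bar f(x)}\ud\bar\gamma=\int_{B\times\R^d}e^{-\bar c(x,y)}e^{-\bar g(y)}\ud\bar\gamma\,.
\]
In particular $\lambda(\R^d)\le2$. If $\|x\|\geq r\geq4\sqrt{\log n}$, then either $\|y\|\geq r/2$ or $\bar c(x,y)=2\log n$. Consequently
\begin{equation}\label{eqLambda}
\lambda(\|x\|\geq r)\lesssim r^{-s}+n^{-2}\qquad\text{for }r\geq4\sqrt{\log n}\,.
\end{equation}

\paragraph{Bound on one cube} The function $\hat f$ is bounded by $4\log n$ and is $2\sqrt{\log n}$-Lipschitz. Also, $\hat f+q$ is convex, because $q-\bar c(\cdot,y)$ is a maximum of two convex functions. Let $Q$ be a unit cube with center $x_Q$. Applying Bronshtein's theorem to $\hat f+q(\cdot-x_Q)$, we see that $\hat f|_Q$ lies in a deterministic class of sup-norm entropy $\lesssim(\log(n)/\varepsilon)^{d/2}$. For $f,f'$ in this class, the functions $v_f=h(f-\bar f)e^{\bar f}\one_Q$ satisfy
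\[
|v_f|\lesssim e^{\bar f}\one_Q\,,\qquad|v_f-v_{f'}|\lesssim\|f-f'\|_\infty\,e^{\bar f}\one_Q\,.
\]
Both $\int_Qe^{\bar f}\ud\hat\mu$ and $\int_Qe^{2\bar f}\ud\hat\mu$ have mean at most $\lambda(Q)$. We symmetrize, apply Dudley's chaining in $L^2(\hat\mu)$ along sup-norm nets down to a scale $\delta\in(0,1]$, and bound the remainder in $L^1(\hat\mu)$. This gives
\[
\E\sup_f|\langle v_f,\mu-\hat\mu\rangle|\lesssim\delta\lambda(Q)+(\log n)^{d/4}\sqrt{\frac{\lambda(Q)}n}\int_{\delta/4}^1\varepsilon^{-d/4}\ud\varepsilon\,.
\]
If $n\lambda(Q)\geq1$, take $\delta=(n\lambda(Q))^{-\min(1/2,2/d)}$. Otherwise use the trivial bound $K\lambda(Q)$. In both cases,
\begin{equation}\label{eqCube}
\E\sup_f|\langle v_f,\mu-\hat\mu\rangle|\lesssim(\log n)^{1+d/4}\,n^{-\beta}\lambda(Q)^{1-\beta}\,.
\end{equation}

\paragraph{Final upper bound} By H\"older's inequality, a family of $N$ cubes of total $\lambda$-mass $a$ has $\sum_Q\lambda(Q)^{1-\beta}\le N^\beta a^{1-\beta}$. Let $r_0$ be the smallest power of two above $4\sqrt{\log n}$. The unit cubes of $[-r_0,r_0)^d$ contribute $\lesssim r_0^{d\beta}\lesssim\log n$ to this sum. For dyadic $r\in[r_0,n^{1/s}]$, those of $[-2r,2r)^d\setminus[-r,r)^d$ contribute $\lesssim r^{d\beta-s(1-\beta)}\le1$ by \eqref{eqLambda}, and there are $\lesssim\log n$ such shells. The rest of $\R^d$ has $\lambda$-mass $\lesssim1/n$, so it adds $\lesssim1/n$ to the mean of \eqref{eqBasic}. Combining \eqref{eqTrunc}, \eqref{eqBasic} and \eqref{eqCube} proves the upper bound.

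\paragraph{Lower bound} We give one family of examples for each exponent. For $2/d$, use Proposition \ref{propLower} with $t=(n\log n)^{-1/d}$. Measures on $B_1$ belong to $\mathcal P_s$ and have $|f_0|\le4$, so the risk is $\gtrsim t^2$.

For $s/(s+d)$, use Lemma \ref{lemAssouad} with $t=1$, $b=1/(10n)$, $x_0=0$, and the other points in $2\mathbb Z^d$ with norms $\lesssim N^{1/d}$. The moments of order $s$ are $\lesssim N^{1+s/d}/n$. They are at most $1$ if $N$ is a small enough multiple of $n^{d/(s+d)}$, and the risk is $\gtrsim N/n$.

For $1/2$, take $x$ with $\|x\|^2=4\log n$ and $p=\|x\|^{-s}$. Let $\nu=(1-p)\delta_0+p\delta_x$ and $\mu=(1-b)\delta_0+b\delta_x$, where $b$ is either $1/(4n)$ or $1/(2n)$. For large $n$ these measures are in $\mathcal P_s$, and $\psi=\frac12\log(\mathrm d\nu/\mathrm d\mu)$ satisfies \eqref{eqDiag}. Thus $f_0=\psi$, and $\gamma_0(\{x\})=\sqrt{bp}\asymp n^{-1/2}(\log n)^{-s/4}$. The two values of $f_0(x)$ differ by $\frac12\log2$, while the two laws of the data are at total variation distance at most $1/4$. The risk is therefore $\gtrsim n^{-1/2}(\log n)^{-s/4}$.
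\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & From the $L^2$ rate & Corollary \ref{corPlugin} & Proposition \ref{propLower}\\
\midrule
$d\le3$ & $n^{-4/(d+4)}t^{-2}$ & $n^{-1}t^{-2-d/2}$ & $n^{-1}t^{-2-d/2}$\\
$d=4$ & $n^{-1/2}\log(n)\,t^{-2}$ & $n^{-1}t^{-4}\log^2(1/t)$ & $n^{-1}t^{-4}$\\
$d\geq5$ & $n^{-2/d}t^{-2}$ & $n^{-1}t^{-d}$ & $n^{-1}t^{-d}/\log(1/t)$\\
\bottomrule
\end{tabular}
\caption{Two upper bounds and the lower bound on the expected mass where the error is at least $t\le t_0$, for compactly supported measures. All entries are to be capped at $1$.}
\label{tabRates}
\end{table}

Table \ref{tabRates} compares our bounds with what Chebyshev's inequality extracts from the rates of \citet{vv22} for $\alpha=d/2$, which in addition require densities and strongly convex potentials. The two upper bounds agree at the level $t=\tau$, and ours is smaller at all higher levels. Since $\E\|\hat f-f_0\|^p_{L^p(\mu)}\geq t^p\,\E[\mu(|\hat f-f_0|\geq t)]$, Proposition \ref{propLower} also shows that the $L^p$ rates of the plug-in potential are minimax: exactly when $d\le3$ and $p\ne\kappa$, and up to logarithms otherwise. For $d\geq4$, Proposition \ref{propUnbounded} shows that the exponent $2/d$ of the compact case persists if and only if $s\geq2d/(d-2)$. We have not closed the logarithmic gaps. The optimality statements concern classes with no smoothness condition on the densities; with such a condition, faster $L^2$ rates are available \citep{pii}.

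\end{document}
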